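# Position-Only Forces Imitate Velocity-Dependent Laws: The Limits of a Second-Order Inductive Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

SEGNO learns a force that depends only on position, from positions observed after a horizon $T$. Its guarantee for the latent trajectory in between assumes a bound on the learned force. We determine what remains when this bound is dropped. First, a smooth complete law $\ddot q=F(q,\dot q)$ is a limit in measure of position-only dynamics if and only if $F$ is even and divergence-free in the velocity. Second, near any nondegenerate trajectory of an equivariant system of at least five bodies, we construct equivariant forces with arbitrarily small endpoint error and arbitrarily large latent error. If the data cover $n$ horizons and the learned velocity must stay within $\mu$ of the truth, the latent error can still be of order $\mu Te^{-\gamma n}$. Here $\gamma\approx2.0888$ is the least real part of a nonzero root of $e^\zeta=1+\zeta$. Finally, this exponent is sharp. For each $\beta<\gamma$, a Lipschitz true force and a short enough horizon, endpoint error $\varepsilon$ along such a learned trajectory implies latent error $O(\varepsilon+\mu Te^{-\beta n})$, however large the learned force is.

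## 1 Introduction

Second-order Neural ODEs simulate an $N$-body system by integrating a learned acceleration. In SEGNO (Liu et al., 2024), an equivariant network $f_\theta$ supplies the acceleration in $\ddot q=f_\theta(q)$, and training compares only the position at time $T$ with the data. Theorem 4.3 and Corollary 4.4 of that paper bound the errors of the learned force and of the unobserved trajectory. Like the first-order estimates of Zhu et al. (2022), they assume that the learned field is analytic and obeys a given bound.

The loss does not enforce this bound, so it is natural to try to remove it. Two features of the model suggest that this might be possible. First, the force cannot see velocity, which appears to be a strong restriction on the dynamics. Second, the inverse problem is overdetermined, because one function of position must give the right endpoint for an open set of initial velocities.

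In this work, we show that neither feature is enough. A rapidly oscillating force can respond to the velocity of a particle while barely disturbing it. This leads to three results.

- **Imitation.** Among smooth complete second-order laws, time reversibility and conservation of phase volume are the only obstructions to approximation in measure by position-only forces (Theorem 3.1).
- **Lower bound.** For at least five bodies, equivariant forces can nearly fit the endpoints on a full neighborhood of any nondegenerate trajectory and still miss the latent trajectory (Theorem 4.1). The bound on the learned force therefore cannot be removed.
- **Matching upper bound.** For a Lipschitz true force and a short horizon, a bound on the learned velocity leaves an ambiguity that decays exponentially in the number of horizons fitted (Theorem 4.2). The exponent tends to that of the lower bound as the horizon shrinks, and equals it for free flight.

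## 2 Background

**Laws and forces.** A state is a pair $z=(q,v)\in\mathbb R^{2d}$, with $d=3N$ for $N$ bodies. A *law* on an open set $U\subset\mathbb R^{2d}$ is a smooth map $F:U\to\mathbb R^d$. It defines the equation $\ddot q=F(q,\dot q)$, whose flow is $\Phi^F_t$. The law is *complete* if its flow exists for all time. A *force* is a law that does not depend on $v$. Norms are Euclidean.

**Errors.** Let $f$ and $f_\theta$ be the true and learned forces. As in Section 4 of Liu et al. (2024), node features are held fixed. Write $Q_t$ and $Q^\theta_t$ for the position components of the two exact flows. The *endpoint error* and the *latent error* at $z$ are
$$|Q^\theta_T(z)-Q_T(z)|\qquad\text{and}\qquad \max_{0\le t\le T}|Q^\theta_t(z)-Q_t(z)|.$$

**Equivariance.** A force is *equivariant* if it is $O(3)$-equivariant and translation-invariant, as SEGNO requires of its backbone. Bodies carry distinct labels. A *boost* adds the same velocity to every body. When $f$ and $f_\theta$ are equivariant, translating or boosting $z$ changes neither error.

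**Bundles.** A *bundle* of $F$ is a compact set $\mathcal K$ of pairs $(z,t)$ such that the trajectory from $z$ exists in $U$ on $[0,t]$. Its *trace* is the compact set of states visited. For another law $G$ on $U$, put
$$d_{\mathcal K}(G,F)=\sup\{|\Phi^G_{t'}(z)-\Phi^F_{t'}(z)|:(z,t)\in\mathcal K,\ 0\le t'\le t\},$$
with value $\infty$ if $\mathcal K$ is not a bundle of $G$. A bundle is *one-way* if, for each position $q$, some vector $k$ satisfies $k\cdot v>0$ for all $(q,v)$ in the trace.

## 3 Imitation Framework

We begin with the mechanism. Consider the planar force
$$u_\lambda(q)=\sqrt\lambda\,(\cos\lambda q_1,\ \sin\lambda q_1).\tag{1}$$
Its first component slows the particle slightly where its second component is negative. The particle spends more time there and receives a net sideways push. As $\lambda\to\infty$, trajectories with $v_1>0$ converge to those of
$$F(q,v)=\bigl(0,\ -1/(2v_1^2)\bigr).\tag{2}$$
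Repeating this operation on separated scales gives the following characterization. No symmetry is imposed on the forces in this section.

**Theorem 3.1.** *For a complete law $F$ on $\mathbb R^{2d}$, the following are equivalent.*

1. *For every compact $K\subset\mathbb R^{2d}$ and all $T,\varepsilon>0$, there is a smooth compactly supported force $u$ such that*
$$\max_{0\le t\le T}|\Phi^u_t(z)-\Phi^F_t(z)|\le\varepsilon$$
*for all $z\in K$ outside a set of Lebesgue measure at most $\varepsilon$.*
2. *$F(q,-v)=F(q,v)$ and $\operatorname{div}_vF=0$.*

The proof is in Appendix A.2. Both positions and velocities are approximated, and no hidden variables are added. For example, the law $F=(0,v_1^2)$ can be imitated, while linear friction cannot.

On one-way bundles, neither evenness nor an exceptional set is needed.

**Theorem 3.2.** *Let $F$ be a law on $\mathbb R^{2d}$ with $\operatorname{div}_vF=0$, and let $\mathcal K$ be a one-way bundle of $F$. For every $\varepsilon>0$, there is a smooth compactly supported force $u$ with $d_{\mathcal K}(u,F)\le\varepsilon$.*

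The proof is in Appendix A.3. In particular, a position-only force can imitate the magnetic law $F=(v_2,-v_1)$ uniformly near a circular orbit, for any finite number of revolutions.

Accurate imitation requires large forces, which explains how a bound on $f_\theta$ excludes it.

**Proposition 3.3.** *Let $\operatorname{div}_vF=0$, let $\mathcal K=K\times\{T\}$ be a bundle of $F$ with $T>0$, and suppose that $\partial_vF\ne0$ at an interior point of $K$. There is $c>0$ such that every force $u$ with $d_{\mathcal K}(u,F)\le\varepsilon\le c$ satisfies $\sup|u|\ge c/\varepsilon$. For the law (2) on $\{v_1>0\}$, the forces (1) attain this order.*

The proof is in Appendix A.4.

## 4 Latent Trajectory Analysis

We now ask how much a small endpoint error says about the latent trajectory. The answer is governed by the roots of
$$e^\zeta=1+\zeta.\tag{3}$$
These are $-1-W_j(-1/e)$, where $W_j$ ranges over the branches of the Lambert function. Zero is a double root. Every other root is simple and satisfies $\int_0^1e^{\zeta t}dt=1$, which forces $\operatorname{Re}\zeta>0$. Since $|1+\zeta|=e^{\operatorname{Re}\zeta}$, each left half-plane contains finitely many roots. We may therefore define
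$$\gamma=\min\{\operatorname{Re}\zeta:\ e^\zeta=1+\zeta,\ \zeta\ne0\}>0.$$
Numerically, the minimum is attained at $\zeta\approx2.0888\pm7.4615i$.

### 4.1 Lower Bound

Let $R$ be the $3\times3$ matrix with columns $r_i=q_{i+1}-q_1$, $i=1,2,3$. Put $V=\dot R$ and $\Gamma=R^\top R$. We call a trajectory *nondegenerate* if the following conditions hold.

- The matrix $R$ is always invertible, and the configurations at distinct times are not congruent.
- At all times, $\dot\Gamma\ne0$, $\ddot\Gamma\ne0$, and $V^\top\Omega R\ne R^\top\Omega V$ for every skew matrix $\Omega\ne0$.

The first condition says that four of the bodies never become coplanar and that the shape does not repeat. Given invertibility, the second fails only on states of codimension at least three, which almost every trajectory avoids. Indeed, its three failures respectively impose six linear conditions on $V$, prescribe $V^\top V$, and impose five linear conditions for some line $\mathbb R\Omega$ in a two-parameter family. Free flight with $R(t)=I+t\operatorname{diag}(1,2,3)$ is nondegenerate on $[0,\infty)$.

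For a trajectory $z(t)=(q(t),\dot q(t))$, let $D_r$ consist of all states within distance $r$ of $z([0,nT])$, together with their translates and boosts. Theorem 4.3 of Liu et al. (2024) measures the loss on a tube with $n=2$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge5$, $T>0$ and $n\ge1$. Let $q$ be a nondegenerate trajectory on $[0,(n+1)T]$ of an equivariant force $f$, which need only be smooth near that trajectory. Then there is $r>0$ such that, for all $\mu,\varepsilon>0$, some smooth equivariant force $u$ makes $f_\theta=f+u$ satisfy the following.*

1. *The endpoint error is at most $\varepsilon$ everywhere on $D_r$.*
2. *The learned trajectory $x$ from $z(0)$ has its state in $D_r$ on $[0,nT]$, and $|\dot x-\dot q|\le\mu$ on $[0,(n+1)T]$.*
3. *$\displaystyle\max_{0\le t\le T}|x(t)-q(t)|\ge c\,\mu T e^{-\gamma n}$.*

The proof is in Appendix A.5. The learned force reads a clock from the full state and uses it to displace the center of mass. From any starting time, this displacement returns to zero after time $T$.

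Since $\mu$ is arbitrary, the latent error can be as large as we wish. Even for fixed $\mu$, it does not tend to zero with $\varepsilon$. The theorem applies to Coulomb and gravitational systems away from collisions.

The conclusion also holds for SEGNO's Euler solver. For fixed $f_\theta$, this solver converges uniformly on bundles and commutes with translations and boosts. Conclusions 1 and 3 thus hold with $2\varepsilon$ and $c/2$ for all small enough steps $\Delta t$. Hence no latent error estimate that is independent of the size and regularity of $f_\theta$ can tend to zero with $\Delta t$ and the loss. This does not contradict estimates whose constants depend on a bound for $f_\theta$.

### 4.2 Upper Bound

The next result makes no assumption about how the learned trajectory is produced.

**Theorem 4.2.** *For each $\beta\in(0,\gamma)$, there are $\kappa,C>0$, depending only on $\beta$, with the following property. Let $f$ be $L$-Lipschitz on $\mathbb R^d$ with $LT^2\le\kappa$, let $\ddot q=f(q)$, and let $n\ge1$. Let $x$ be any $C^1$ curve on $[0,(n+1)T]$ with the same initial state as $q$. Suppose that $|\dot x-\dot q|\le\mu$ and*
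$$|x(s+T)-Q_T(x(s),\dot x(s))|\le\varepsilon\qquad(0\le s\le nT).\tag{4}$$
*Then*
$$\max_{0\le t\le T}|x(t)-q(t)|\le C\bigl(\varepsilon+\mu Te^{-\beta n}\bigr).$$
*If $L=0$, this holds with $\beta=\gamma$ and an absolute constant $C$.*

The proof is in Appendix A.6. For a learned trajectory, (4) says that the endpoint error is at most $\varepsilon$ at the states it visits. The examples of Theorem 4.1 satisfy this condition. Thus no exponent $\beta>\gamma$ is possible, even for free flight and equivariant position-only models.

## 5 Related Work

Zhu et al. (2022) prove error bounds for first-order Neural ODEs. They also show that some regularity assumption is needed there, using a coordinate that moves at unit speed as a clock. We borrow the idea of a clock from their example. In our setting it must work on an open set of velocities, although the force cannot depend on velocity. Pan and Bölcskei (2026) give identifiability bounds from whole trajectories under regularity assumptions on the vector fields. Jiang et al. (2026) show that learning the force cannot make leapfrog fourth-order accurate. Their obstruction comes from the solver, whereas ours persists under exact integration. The equation $\xi(s+T)=\xi(s)+T\dot\xi(s)$ behind (3) is the linear analogue of the unicycle track condition of Finn (2002).

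The closest analogues of Theorem 3.1 that we know concern planar billiards. Plakhov (2009) and Angel, Burdzy and Sheffield (2013) show that reversibility and an invariant measure are the only restrictions on reflection by rough mirrors. Tao (2017) characterizes the compact nonsingular flows that embed in a potential well of arbitrary dimension. Berger and Turaev (2022) and Kazandjian, Pozzoli and Sigalotti (2025) approximate Hamiltonian maps by compositions of shears and by time-dependent controls. Cox and Levi (2017) obtain an effective magnetic force from a potential that oscillates in time. Our forces are autonomous, act on the original configuration space, and approximate entire trajectories.

Our proofs use three classical ideas. Lemma A.2 is Lie bracket averaging (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991), with a function of the state in place of time. Lemma A.4 is a form of the shear decomposition of Andersén (1990). Enlarging a family of fields by sums and limits is the saturation method of geometric control (Jurdjevic and Kupka, 1981). We prove the versions that we need.

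## 6 Conclusion

Position-only forces approximate in measure exactly those smooth complete laws that are reversible and preserve volume. The same mechanism shows that SEGNO's guarantee needs its bound on the learned force, and gives the sharp short-horizon exponent of the ambiguity that remains without it.

These are existence results. They do not say that gradient descent finds such forces, or that a pairwise backbone can represent them. We leave open (1) the full analogue of Theorem 3.1 within the equivariant class, and (2) whether Theorem 4.1 survives when the learned force must conserve momentum.

## A Proofs

### A.1 Preliminary Lemmas

For laws $H,a$ on $U$, write $X_H=v\cdot\partial_q+H\cdot\partial_v$ and $\partial_a=a\cdot\partial_v$. We write $H_\lambda\rightsquigarrow H$ if $d_{\mathcal K}(H_\lambda,H)\to0$ for every bundle of $H$. Estimates $O(\cdot)$ for functions on $U$ are uniform on compact sets.

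**Lemma A.1.** *Suppose that $\delta_\lambda\to0$ and that smooth maps $c_\lambda:U\to\mathbb R^d$ satisfy*
$$c_\lambda=O(\delta_\lambda),\qquad H_\lambda-H-X_{H_\lambda}c_\lambda=O(\delta_\lambda).$$
*Then $d_{\mathcal K}(H_\lambda,H)=O(\delta_\lambda)$ for every bundle of $H$. Moreover, locally uniform convergence $H_\lambda\to H$ implies $H_\lambda\rightsquigarrow H$.*

*Proof.* Take a compact neighborhood $\Lambda\subset U$ of the trace. Along an $H_\lambda$-trajectory $z_\lambda$, the term $X_{H_\lambda}c_\lambda$ is the time derivative of $c_\lambda(z_\lambda)$. While $z_\lambda$ remains in $\Lambda$, we therefore have
$$z_\lambda(t)=z_\lambda(0)+\int_0^t(v,H)(z_\lambda(t'))\,dt'+O(\delta_\lambda).$$
The field $(v,H)$ is Lipschitz on $\Lambda$. By Grönwall's inequality, $z_\lambda$ is within $O(\delta_\lambda)$ of the $H$-trajectory, so it cannot leave $\Lambda$ when $\delta_\lambda$ is small. For the last claim, use $c_\lambda=0$ and $\delta_\lambda=\sup_\Lambda|H_\lambda-H|$. ∎

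**Lemma A.2.** *Let $G,a,B$ be laws on $U$, and let $\sigma$ be a smooth function near the supports of $a$ and $B$. Suppose that $\partial_a\sigma=\partial_B\sigma=0$, and that $s=X_G\sigma$ does not vanish on these supports. Put*
$$S_\lambda=\sqrt\lambda\,(a\cos\lambda\sigma+B\sin\lambda\sigma),\qquad S=\tfrac12\bigl[\partial_a(B/s)-\partial_B(a/s)\bigr],$$
*extended by zero. Then $G+S_\lambda\rightsquigarrow G+S$, with error $O(\lambda^{-1/2})$.*

*Proof.* Let $X=X_{G+S_\lambda}$, so that $X\sigma=s$. Set
$$c_1=\lambda^{-1/2}(a\sin\lambda\sigma-B\cos\lambda\sigma)/s.$$
In $Xc_1$, differentiating the phase gives exactly $S_\lambda$. Differentiating the amplitudes gives
$$
\begin{aligned}
S_\lambda-Xc_1={}&\cos^2(\lambda\sigma)\,\partial_a(B/s)-\sin^2(\lambda\sigma)\,\partial_B(a/s)\\
&+\sin(\lambda\sigma)\cos(\lambda\sigma)\,[\partial_B(B/s)-\partial_a(a/s)]+O(\lambda^{-1/2}).
\end{aligned}
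$$
This equals $S+A_1\cos2\lambda\sigma+A_2\sin2\lambda\sigma+O(\lambda^{-1/2})$, with $A_1,A_2$ independent of $\lambda$. Set
$$c_2=(A_1\sin2\lambda\sigma-A_2\cos2\lambda\sigma)/(2\lambda s).$$
Then $S_\lambda-S-X(c_1+c_2)=O(\lambda^{-1/2})$, and Lemma A.1 applies. ∎

Call a law $S$ *realizable on $U$* if, for every law $G$ on $U$, every bundle $\mathcal K$ of $G+S$ and every $\varepsilon>0$, some force $u$ on $\mathbb R^d$ satisfies $d_{\mathcal K}(G+u,G+S)\le\varepsilon$. Forces are realizable, and there are two closure rules.

- *Sums.* If $S_1,S_2$ are realizable, so is $S_1+S_2$. First replace $S_2$ by a force $u_2$, using the base law $G+S_1$. Then replace $S_1$, using the base law $G+u_2$.
- *Limits.* If each $S_\lambda$ is realizable and $G+S_\lambda\rightsquigarrow G+S$ for every $G$, then $S$ is realizable, by the triangle inequality.

**Lemma A.3.** *Let $\sigma(q)$ be smooth on an open set $O\subset\mathbb R^d$, with $\nabla\sigma\ne0$. Suppose that $s=\nabla\sigma\cdot v$ does not vanish on $U\cap(O\times\mathbb R^d)$. Let $b$ be a force supported in $O$ with $\nabla\sigma\cdot b=0$. Then $\varphi(s)b$ is realizable on $U$ for every smooth even $\varphi$. If $s>0$ on that set, evenness is unnecessary.*

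*Proof.* We show by induction on $j\ge0$ that $s^{-2j}b$ is realizable for all such $b$. For $j=0$, it is a force. For the inductive step, take a smooth $\chi$ supported in $O$ and equal to $1$ on $\operatorname{supp}b$. Apply Lemma A.2 with
$$a=\chi\nabla\sigma/|\nabla\sigma|^2,\qquad B=s^{-2j}b.$$
Here $X_G\sigma=s$ for every $G$. The first term of $S_\lambda$ is a force. The second is realizable by the inductive hypothesis applied to $\sqrt\lambda\sin(\lambda\sigma)b$. Since $\partial_as=\chi$ and $\partial_Bs=0$, the limit is
$$S=-(j+\tfrac12)\,s^{-2j-2}b.$$
Rescaling $b$ completes the induction.

By the Weierstrass theorem, polynomials in $s^{-2}$ approximate every even continuous function locally uniformly on $\mathbb R\setminus\{0\}$. They also approximate every continuous function locally uniformly on $(0,\infty)$. The closure rules finish the proof. ∎

If $\sigma,\chi$ are invariant under Euclidean motions and $b$ is equivariant, then every force introduced in this proof is equivariant.

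**Lemma A.4.**

*(a) Let $C\subset\mathbb R^d$ be open and nonempty, and let $m\ge1$. The powers $(k\cdot v)^m$, $k\in C$, span the homogeneous polynomials of degree $m$. The fields $(k\cdot v)^mw$, with $k\in C$ and $k\cdot w=0$, span the divergence-free homogeneous polynomial fields of degree $m$.*

*(b) Let $F$ be a law on $\mathbb R^{2d}$ with $\operatorname{div}_vF=0$. Let open sets $O_j$ cover the positions of a compact set $\Lambda$, and let $C_j\subset\mathbb R^d$ be open and nonempty. On $\Lambda$, $F$ is a uniform limit of finite sums of forces and of terms*
$$\alpha(q)(k\cdot v)^mw,\qquad \alpha\in C_c^\infty(O_j),\quad k\in C_j,\quad k\cdot w=0,\quad m\ge1.$$
*If $F$ is even in $v$, only even $m$ are needed.*

*Proof.* (a) Use the inner product $\langle P,P'\rangle=\sum_iP_i(\partial)P_i'$ on homogeneous fields of degree $m$. It satisfies
$$\langle P,(k\cdot v)^mw\rangle=m!\,P(k)\cdot w.$$
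Suppose that a divergence-free $P$ is orthogonal to all the listed fields. Then $P(k)$ is parallel to $k$ on $C$, so $k_iP_j=k_jP_i$ identically. Hence $P(k)=p(k)k$ for a polynomial $p$, and
$$\langle P,P\rangle=p(\partial)\operatorname{div}P=0.$$
Likewise, a scalar polynomial orthogonal to all the powers vanishes on $C$, and so is zero.

(b) A fine partition of unity approximates $F$ by $\sum_i\alpha_i(q)F(q^{(i)},v)$, with each $\alpha_i$ supported in some $O_j$. It remains to approximate a divergence-free field $H(v)$ on a centered cube by divergence-free polynomials. Approximate $H_2,\dots,H_d$ in $C^1$ by polynomials $P_2,\dots,P_d$. Approximate $H_1(0,v_2,\dots,v_d)$ uniformly by a polynomial $p$, and put
$$P_1=p-\int_0^{v_1}\sum_{i\ge2}\partial_iP_i\,dv_1.$$
Then $P$ is divergence-free and approximates $H$. If $H$ is even, replace $P$ by its even part. Now apply (a) to each homogeneous component. ∎

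### A.2 Proof of Theorem 3.1

**Necessity.** Condition 1 gives forces $u_n$ whose flows converge to $\Phi^F_t$ locally in measure for each $t\ge0$. Let $J(q,v)=(q,-v)$. Each $J\Phi^{u_n}_t$ is a measure-preserving involution. By bounded convergence, $\Psi=J\Phi^F_t$ satisfies
$$\int\alpha(\Psi z)\alpha'(z)\,dz=\int\alpha(z)\alpha'(\Psi z)\,dz\qquad(\alpha,\alpha'\in C_c).$$
Thus the image of Lebesgue measure under $z\mapsto(z,\Psi z)$ is symmetric. Its support is the graph of $\Psi$, so $\Psi$ is an involution. Its marginals agree, so $\Psi$ preserves volume. Differentiating $J\Phi^F_tJ\Phi^F_t=\mathrm{id}$ and $\det D\Phi^F_t=1$ at $t=0$ gives condition 2.

**Sufficiency.** Call $S$ *almost realizable* if the following holds for every law $G$ on $\mathbb R^{2d}$, every bundle $K\times\{T\}$ of $G+S$ and every $\varepsilon>0$. There are a force $u$ and a compact set $K'\subset K$ with
$$\operatorname{vol}(K\setminus K')\le\varepsilon,\qquad d_{K'\times\{T\}}(G+u,G+S)\le\varepsilon.$$
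Both closure rules still hold, since the exceptional measures add.

Each even power $s^m$, $m\ge2$, is a locally uniform limit of smooth even functions that vanish near $0$. By Lemma A.4, to prove that $F$ is almost realizable it suffices to treat
$$S=\alpha(q)\varphi(s)w,\qquad s=k\cdot v,\quad |k|=1,\quad k\cdot w=0,$$
where $\varphi$ is even and vanishes near $0$. Lemma A.3 does not apply directly, because a trajectory can reach $s=0$. We concentrate $S$ in thin slabs, inside which this is rare.

*Concentration.* Fix $\eta\in(0,1/4)$. Let $p$ be smooth and $1$-periodic, with mean $1$ and support in $\mathbb Z+[-\eta,\eta]$. Let $P$ be a periodic primitive of $p-1$. Define
$$S_\ell=p(k\cdot q/\ell)S,\qquad c_\ell=\ell P(k\cdot q/\ell)S/s.$$
The field $S/s$ is smooth, and $S_\ell-S-X_{G+S_\ell}c_\ell=O(\ell)$. Lemma A.1 gives $G+S_\ell\rightsquigarrow G+S$ as $\ell\to0$.

Fix a closed ball $\Lambda$ containing the $1$-neighborhood of the original trace. For small $\ell$, the $(G+S_\ell)$-trajectories from $K$ stay in $\Lambda$ until time $T$.

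*Grazing trajectories.* Put
$$O=\{q:\operatorname{dist}(k\cdot q/\ell,\mathbb Z)<2\eta\},\qquad \Sigma=\overline O\times k^\perp.$$
For $\ell\le1$, the $(2d-1)$-dimensional area of $\Sigma\cap\Lambda$ is at most $C_\Lambda\eta$. The normal component of $(v,G+S_\ell)$ on $\Sigma$ is $k\cdot G$, and the divergence of this field is $\operatorname{div}_vG$.

Apply the area formula to the backward flow from $\Sigma\cap\Lambda$, stopped when it leaves $\Lambda$. The initial states in $K$ that reach $\Sigma$ by time $T$ have measure at most
$$T\exp\Bigl(T\sup_\Lambda|\operatorname{div}_vG|\Bigr)\sup_\Lambda|G|\;C_\Lambda\eta.$$
Choose $\eta$ to make this less than $\varepsilon/2$. Then choose $\ell$ so that the trajectory error is less than $\min(1,\varepsilon/2)$.

By inner regularity, there is a compact $K'\subset K$ with $\operatorname{vol}(K\setminus K')\le\varepsilon$ whose trajectories avoid $\Sigma$. On $U=\mathbb R^{2d}\setminus\Sigma$, Lemma A.3 with $\sigma=k\cdot q$ shows that $S_\ell$ is realizable. Applying this to $K'\times\{T\}$ with accuracy $\varepsilon/2$ shows that $S$ is almost realizable.

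Hence $F$ is almost realizable. Take $G=0$, and cut off the resulting force outside a ball containing its trajectories from $K'$. ∎

### A.3 Proof of Theorem 3.2

The one-way inequalities are strict and the trace is compact. We can therefore choose a bounded neighborhood $U$ of the trace, finitely many balls $O_j$ covering the positions of $\overline U$, and nonempty open sets $C_j$ of nonzero vectors, such that
$$k\cdot v>0\qquad\text{for }(q,v)\in U,\ q\in O_j,\ k\in C_j.$$
Every term in Lemma A.4(b) is then realizable on $U$, by Lemma A.3 with $\sigma=k\cdot q$. Hence $F$ is realizable on $U$. Take $G=0$ and cut off the force as before. ∎

### A.4 Proof of Proposition 3.3

Choose a closed ball $B=B(z_*,4r)\subset K$ with $\partial_vF(z_*)\ne0$. A velocity derivative of a suitable bump function gives $\alpha\in C_c^\infty(B(z_*,r))$ with
$$\int\alpha(q,v)\,dv=0\ \text{ for every }q,\qquad \int\alpha F\,dz\ne0.$$
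Choose $t_*\in(0,T]$ so that $\Phi^F_t$ moves points of $B$ by less than $r$ for $t\le t_*$. If $\varepsilon\le r$, both flows move these points by less than $2r$. By Brouwer's theorem, both images of $B$ contain $\operatorname{supp}\alpha$. Since both flows preserve volume,
$$\int_B(\alpha F)(\Phi^F_tz)\,dz=\int\alpha F\,dz,\qquad \int_B(\alpha u)(\Phi^u_tz)\,dz=0.$$
Subtracting and integrating in time gives
$$t_*\int\alpha F\,dz=\int_B\int_0^{t_*}\alpha(\Phi^F_tz)\bigl[F(\Phi^F_tz)-u(\Phi^u_tz)\bigr]dt\,dz+O(\varepsilon\sup|u|).$$
The bracket is the time derivative of a velocity difference of size at most $\varepsilon$. Integration by parts bounds the double integral by $O(\varepsilon)$. Thus $\varepsilon(1+\sup|u|)$ is bounded below by a positive constant, which proves the first claim.

For the second, apply Lemma A.2 with $G=0$, $\sigma=q_1$, $a=(1,0)$ and $B=(0,1)$. ∎

### A.5 Proof of Theorem 4.1

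We first construct a velocity-dependent law with zero endpoint error. We then imitate it in two stages, because an invariant phase $\sigma(q)$ does not directly detect angular velocity.

#### A.5.1 Invariant Coordinates

Work where $R$ is invertible. Define the shape coordinates
$$\rho=\bigl(\Gamma,\ R^{-1}(q_5-q_1),\dots,R^{-1}(q_N-q_1)\bigr)\in\mathbb R^{3N-6},$$
and let $y$ be the first entry of $R^{-1}(q_5-q_1)$. We regard $\dot\rho$ and $\ddot\Gamma$ as functions of the state, with derivatives taken along the true flow. In particular,
$$\ddot\Gamma=2V^\top V+\text{a function of }q.\tag{5}$$

Let $\mathcal R$ be the space of states modulo $O(3)$, translations and boosts. Polar decomposition identifies it with the manifold on which $q_1=v_1=0$ and $R$ is symmetric positive definite. On this manifold, $\rho$ is a coordinate system for the positions. The true flow descends to $\mathcal R$, and the given trajectory becomes an embedded arc.

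The map $\pi=(\rho,\dot\rho,\ddot\Gamma)$ is injective on this arc, and we claim that $D\pi$ is injective at each of its points. Suppose that $D\pi(\delta q,\delta v)=0$. The first component gives $\delta q=0$. The second then says that $\delta v$ is a rigid rotation, so $\delta V=\Omega R$ for a skew $\Omega$. By (5), the third gives $V^\top\Omega R=R^\top\Omega V$, so $\Omega=0$.

Hence $\pi$ embeds a neighborhood of the arc. After shrinking that neighborhood, any given smooth function on it is a globally defined smooth function of $\pi$.

For $i=1,2,3$, let $E_i(q)$ be the force that equals $r_i$ on every body. Let $E_0(q)$ equal $r_1$ on body $5$ and zero on the others. These forces are equivariant, and they have the following properties.

- For $i\ge1$, $\partial_{E_i}$ annihilates $\dot\rho$ and $\ddot\Gamma$.
- $\partial_{E_0}$ annihilates $\ddot\Gamma$, and acts on functions of $(\rho,\dot\rho)$ as $\partial/\partial\dot y$.

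#### A.5.2 A Law with Zero Endpoint Error

Flow a small transversal in $\mathcal R$ along the embedded arc. This gives a smooth clock $\Theta$ near the arc, with $X_f\Theta=1$ and $\Theta(z(t))=t$.

For a state $z$ whose class lies in this flow box, follow its true trajectory to $\Theta=0$, and let $\nu(z)$ be the value of $E_1/|E_1|$ there. The unit vector $\nu$ is constant along true trajectories. It is $O(3)$-equivariant and unchanged by translations and boosts. Its coefficients in the basis $E_1,E_2,E_3$ are therefore smooth functions near the arc in $\mathcal R$.

Choose a root $\zeta$ of (3) with real part $\gamma$, and put
$$\xi(t)=A\operatorname{Re}e^{\zeta t/T},\qquad A=\frac{\mu Te^{-\gamma(n+1)}}{4|\zeta|}.$$
On a neighborhood of the arc that does not depend on $\mu$, we can write
$$S_*:=\ddot\xi(\Theta)\,\nu=\sum_{i=1}^3\psi_i(\rho,\dot\rho,\ddot\Gamma)E_i\tag{6}$$
with smooth $\psi_i$. If $\Theta(z)=s$, the $(f+S_*)$-trajectory from $z$ has position
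$$Q_t(z)+\bigl[\xi(s+t)-\xi(s)-t\dot\xi(s)\bigr]\nu(z),\tag{7}$$
as long as the true trajectory stays in the neighborhood. Indeed, the state of (7) is a translate and boost of the true state. It thus has the same values of $f$, $\Theta$ and $\nu$, and differentiating twice verifies the equation. By (3), the bracket vanishes at $t=T$ for every $s$.

#### A.5.3 Imitation by Equivariant Forces

Along the arc, $\dot\Gamma$ and $\ddot\Gamma$ are nonzero. Let $U$ be the set of states whose class lies in a small, relatively compact neighborhood of the arc. By compactness, we can cover $\overline{\rho(U)}$ by finitely many balls $O_j$ in shape space, and choose nonempty open sets $C_j,C_j'$ of nonzero covectors, such that
$$k\cdot\dot\rho>0,\qquad l\cdot\dot\Gamma>0,\qquad l\cdot\ddot\Gamma\ne0\tag{8}$$
on $U\cap\{\rho\in O_j\}$ for all $k\in C_j$ and $l\in C_j'$.

*Stage 1: shape laws.* A *shape law* is a law of the form
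$$\phi_0(\rho,\dot\Gamma)E_0+\sum_{i=1}^3\phi_i(\rho,\dot\rho)E_i,$$
with globally smooth coefficients. By a partition of unity, the Weierstrass theorem and Lemma A.4(a), it is a uniform limit on $U$ of sums of terms
$$\alpha(\rho)(l\cdot\dot\Gamma)^mE_0\qquad\text{and}\qquad\alpha(\rho)(k\cdot\dot\rho)^mE_i\quad(i\ge1),$$
where $\alpha\in C_c^\infty(O_j)$, $l\in C_j'$ and $k\in C_j$. By (8), Lemma A.3 applies to these terms, with $\sigma=l\cdot\Gamma$ and $\sigma=k\cdot\rho$ respectively. We take the cutoff $\chi$ to be a function of $\rho$. Hence every shape law is realizable on $U$ by equivariant forces.

*Stage 2: dependence on $\ddot\Gamma$.* Call a law *passive* if it is a combination of $E_0,\dots,E_3$ with arbitrary smooth coefficients on $U$. Every passive $P$ satisfies
$$X_{f+P}\dot\Gamma=\ddot\Gamma.\tag{9}$$
Let $\mathcal P$ be the set of passive laws $S$ with the following property. For every passive $P$, every bundle $\mathcal K$ of $f+P+S$ and every $\delta>0$, some shape law $S'$ satisfies
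$$d_{\mathcal K}(f+P+S',\,f+P+S)\le\delta.$$
The set $\mathcal P$ contains the shape laws. Since shape laws are passive, both closure rules hold for $\mathcal P$, with base laws restricted to $f+P$.

Fix $j$, a covector $l\in C_j'$ and $i\ge1$, and put $s=l\cdot\ddot\Gamma$. We claim that
$$\phi(\rho,\dot\rho)\,s^{-m}E_i\in\mathcal P\tag{10}$$
for every $m\ge0$ and every smooth $\phi$ whose support in $\rho$ lies in a compact subset of $O_j$.

For $m=0$, this is a shape law. Suppose that the claim holds for $m$. Let $\tilde\phi=2\int_0^{\dot y}\phi\,d\dot y$, and choose $\chi\in C_c^\infty(O_j)$ equal to $1$ on its support in $\rho$. Apply Lemma A.2 with
$$G=f+P,\qquad \sigma=l\cdot\dot\Gamma,\qquad a=\chi(\rho)E_0,\qquad B=\tilde\phi\,s^{-m}E_i.$$
We have $\partial_a\sigma=\partial_B\sigma=0$. By (8) and (9), $X_G\sigma=s$ is nonzero on the supports. The first term of $S_\lambda$ is a shape law, and the second lies in $\mathcal P$ by induction. Since $\partial_as=\partial_Bs=0$, the limit is
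$$\tfrac12\partial_a(B/s)=\phi\,s^{-m-1}E_i.$$
This proves (10).

Polynomials in $1/s$ approximate every power of $s$ locally uniformly on $\mathbb R\setminus\{0\}$. Hence $\phi\,(l\cdot\ddot\Gamma)^mE_i\in\mathcal P$ for all $m\ge0$. By Lemma A.4(a), the power can be replaced by any polynomial in $\ddot\Gamma$. A partition of unity in $\rho$ and the Weierstrass theorem now show that the law (6) lies in $\mathcal P$.

Take $P=0$ and then apply Stage 1. On any bundle in $U$, the law $f+S_*$ is approximated arbitrarily well by $f+u$, with $u$ a smooth equivariant force.

#### A.5.4 The Three Estimates

Choose $r>0$ so that true trajectories starting within distance $r$ of $z([0,nT])$ stay in $U$ for time $T$. This choice does not depend on $\mu$ or $\varepsilon$. By (7), these initial states with duration $T$, together with $(z(0),(n+1)T)$, form a bundle of $f+S_*$.

For this law, the endpoint error is zero. Since $|\dot\xi|\le\mu/4$ on $[0,(n+1)T]$, the velocity error from $z(0)$ is at most $\mu/2$. The latent error at $z(0)$ is $Ac_0$, where
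$$c_0=\max_{0\le t\le1}\bigl|\operatorname{Re}(e^{\zeta t}-1-\zeta t)\bigr|>0.$$
Approximate on this bundle with accuracy below $\min(\varepsilon,r,\mu/2,Ac_0/2)$. Invariance under translations and boosts extends the endpoint estimate to $D_r$. All three conclusions follow, with $c=c_0e^{-\gamma}/(8|\zeta|)$. ∎

### A.6 Proof of Theorem 4.2

Rescale time so that $T=1$. This replaces $L$ by $LT^2$ and $\mu$ by $\mu T$. We may assume that $L\le1$ and $\varepsilon>0$.

#### A.6.1 A Renewal Equation

Define the accumulated impulse error and its oscillation by
$$I(t)=\dot x(t)-\dot x(0)-\int_0^tf(x(t'))\,dt',\qquad \omega(s)=\max_{0\le t\le1}|I(s+t)-I(s)|.$$
Let $y_s(t)=Q_t(x(s),\dot x(s))$ and $e_s(t)=x(s+t)-y_s(t)$. Then
$$e_s(t)=\int_0^t[I(s+r)-I(s)]\,dr+\int_0^t(t-r)\bigl[f(x(s+r))-f(y_s(r))\bigr]dr.$$
It follows that $\max_{[0,1]}|e_s|\le\omega(s)+\frac L2\max_{[0,1]}|e_s|$, and so
$$\max_{[0,1]}|e_s|\le2\omega(s).\tag{11}$$
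Taking $t=1$ and using (4), we obtain, for $0\le s\le n$,
$$I(s)=\int_s^{s+1}I(t)\,dt-\delta(s),\qquad |\delta(s)|\le\varepsilon+L\omega(s).\tag{12}$$
Also $I(t)=\dot x(t)-\dot q(t)-\int_0^t[f(x)-f(q)]$, and $|x-q|\le(n+1)\mu$. Hence
$$\omega(n)\le\bigl(2+L(n+1)\bigr)\mu.\tag{13}$$

#### A.6.2 The Resolvent

Let $p=\mathbf 1_{[0,1]}$ and $m=\sum_{j\ge1}p^{*j}$. The series converges locally uniformly, and $m=p+p*m$. Thus $m(t)=\int_{t-1}^tm$ for $t>1$, and $\dot m(t)=m(t)-m(t-1)$ for $t>2$.

We use the expansion theorem for linear autonomous retarded equations (Hale and Verduyn Lunel, 1993, Chapter 7). For any $a>0$, a solution equals a finite sum of terms $P(t)e^{zt}$ plus $O(e^{-at})$. Each $z$ is a characteristic root, and the degree of $P$ is less than its multiplicity.

Here the characteristic equation is $z=1-e^{-z}$, whose roots are the negatives of those of (3). Therefore $m(t)=m_0+m_1t+O(e^{-\gamma t})$. Substitution into $m(t)=\int_{t-1}^tm$ gives $m_1=0$, so
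$$m(t)=m_0+O(e^{-\gamma t}).\tag{14}$$

Subtract the constant $I(n)$ from $I$, which changes neither (12) nor $\omega$. Then (12) becomes a Volterra equation on $[0,n]$, with solution
$$I(s)=g(s)+\int_s^nm(t-s)g(t)\,dt,\qquad g(s)=-\delta(s)+\int_n^{\max(n,s+1)}I(t)\,dt.$$
The forcing term satisfies $|g(s)|\le|\delta(s)|+\omega(n)\mathbf 1_{\{s\ge n-1\}}$.

Compare this formula at $s$ and at $s'\in[s,\min(s+1,n)]$. On the common range of integration, the constant in (14) cancels, leaving a kernel of size $O(e^{-\gamma(t-s)})$. On $[s,s']$, the kernel is bounded. For $s'\in(n,s+1]$, use $|I(s')-I(s)|\le|I(n)-I(s)|+\omega(n)$. We obtain
$$\omega(s)\le C_0\Bigl[e^{-\gamma(n-s)}\omega(n)+\sup_{[s,\min(s+1,n)]}|\delta|+\int_s^ne^{-\gamma(t-s)}|\delta(t)|\,dt\Bigr]\tag{15}$$
for $0\le s\le n$, with an absolute constant $C_0$.

#### A.6.3 Closing the Estimate

If $L=0$, then $|\delta|\le\varepsilon$. Equations (11), (13) and (15) at $s=0$ give the result with exponent $\gamma$.

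Otherwise, put $b=(\beta+\gamma)/2$ and define
$$h(s)=\varepsilon+e^{-b(n-s)}\omega(n),\qquad M=\max_{[0,n]}\omega/h.$$
By (12), $|\delta|\le(1+LM)h$. Also $h(t)\le e^{b(t-s)}h(s)$ for $t\ge s$. Hence (15) gives
$$M\le C_0+C_1(1+LM),\qquad C_1=C_0\bigl(e^b+(\gamma-b)^{-1}\bigr).$$
Take $\kappa=\min\{1,1/(2C_1)\}$. For $L\le\kappa$, we get $M\le2(C_0+C_1)$. By (11) and (13),
$$\max_{[0,1]}|x-q|\le2M\bigl(\varepsilon+(n+3)\mu e^{-bn}\bigr)\le C\bigl(\varepsilon+\mu e^{-\beta n}\bigr).$$
Undoing the rescaling proves the theorem. ∎
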